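# The Value of the Extra Gradient in Online and Bandit Nonstationary Saddle-Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The extragradient method queries each function twice, and its second query depends on the first answer. Offline this is not essential, because old gradients can be reused and function values can be pooled across iterations. We ask what the second query is worth when the functions change and only the motion of their saddle points is controlled.

Consider smooth, strongly-convex and strongly-concave functions with condition number $\kappa$ in large dimension $d$, whose saddle points have norm at most $D$ and squared path length at most $V_T$. We show that the minimax dynamic regret has order $\min\{TD^2,\ \tau D^2+\tau^2V_T\}$, where $\tau$ depends on the feedback. In the online setting, $\tau=\kappa^2$ for a batch of simultaneous gradients and $\tau=\kappa$ for two sequential gradients. In the bandit setting with $k$ function values per round, $\tau=\kappa^2d/k$ for simultaneous queries and $\tau=\kappa\frac dk\min\{\kappa,\frac dk\}$ for sequential ones. The lower bounds hold for all randomized algorithms, with exact oracles and an oblivious adversary.

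## 1 Introduction

In `argmin`-type sequential decision making with smooth and strongly convex losses, one gradient step per round suffices to follow a moving minimizer. The losses may change arbitrarily, since each step contracts towards the current minimizer.

The saddle-point version of this problem was formulated by Roy, Chen, Balasubramanian and Mohapatra [RCBM19]. Given functions $f_t:\mathbb R^{d_X}\times\mathbb R^{d_Y}\to\mathbb R$, the decision-maker picks points $z_t=(x_t,y_t)$ and tries to stay close to the solutions $z_t^*=(x_t^*,y_t^*)$ of

$$\min_x\max_y f_t(x,y),\qquad t=1,\dots,T.$$

They bound the regret $\sum_t\mathbf E\|z_t-z_t^*\|^2$ of online and bandit extragradient (EG) in terms of the squared path length of $(z_t^*)$. For gradient descent ascent (GDA) they bound only a weaker regret, and they raise the possibility of impossibility results.

Their path-length condition restricts the saddle points but not the functions. Information collected about $f_{t-1}$ therefore cannot stand in for a query to $f_t$. This suggests a question about all algorithms:

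> How much is a second, adaptive look at the same function worth, and how much of that worth remains when a round provides too few function values to form even one gradient?

We show that the minimax regret has order $\min\{TD^2,\tau D^2+\tau^2V_T\}$, with $d=d_X+d_Y$ and $\tau$ as follows.

| Model | Feedback in each round | $\tau$ | Optimal method |
|---|---|---|---|
| B1 | $k$ simultaneous values | $\kappa^2\,d/k$ | bandit GDA |
| B2 | $k$ sequential values | $\kappa\,(d/k)\min\{\kappa,\,d/k\}$ | bandit GDA or bandit EG |
| G1 | one batch of simultaneous gradients | $\kappa^2$ | GDA |
| G2 | two sequential gradients | $\kappa$ | EG |

*Table 1. The bounds match up to absolute constants under the hypotheses of Theorem 4.1.*

Adaptivity within a round thus gives no gain in order until $k$ reaches $d/\kappa$. Once $k\gg d/\sqrt\kappa$, a learner who sees $k$ sequential function values does better than one who sees a whole batch of exact gradients.

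### 1.1 Motivating Examples

**Games with volatile payoffs.** The payoffs of a repeated zero-sum game may fluctuate strongly while its equilibrium moves slowly. If each day's game can be simulated only $k$ times, one must decide whether to run the simulations in parallel or in sequence. Table 1 says when this choice matters.

**Min-max training under interpolation.** If all mini-batch objectives share a saddle point, then $V_T=0$ although consecutive objectives differ. For arbitrary streams of this kind, our results separate methods that evaluate the same objective twice from all methods that do not.

### 1.2 Related Work

**Offline Saddle-Point Optimization:** EG [Kor76] halves the distance to the solution in $O(\kappa)$ steps [Tse95]. So do single-call methods that reuse the previous gradient [Pop80, MOP20]. This order is optimal [ZHZ22], also for randomized methods [PDD+26]. Lower bounds for function-value oracles on a fixed saddle function are given in [DDL+26]. No bound for a fixed function can give the first three rows of Table 1, because those rates are then beatable (Remark 1).

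In stochastic EG, the benefit of using one sample for both steps was emphasized in [MKS+20]. A long extrapolation followed by a short update, which we use in our bandit method, was proposed in [HIMM20].

The closest antecedent of row G1 is [GIGM22]. It shows that the $\kappa^2$ rate of gradient descent is optimal for functions known only to satisfy a restricted secant inequality and an error bound. That result concerns one fixed function, without convex-concave structure or bandit feedback.

**Online Saddle-Point Optimization:** Static regret was studied in [RWX18]. Dynamic guarantees for time-varying games appear in [RCBM19, ZZLZ22, DMSV23, YZZ23], and further performance measures are analyzed in [VB26, LYMZ26]. For minimization, squared path-length bounds appear in [ZYY+17], and [MBD21] bounds the tracking error from below with a shifting version of Nesterov's hard function. We are not aware of earlier matching bounds in $\kappa$, $d$ and $k$ for tracking saddle points.

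**Lower Bound Techniques:** We borrow hidden random directions and flat regions from [NY83, WS16], and the idea of a shifting target from [MBD21]. The reduction of multi-point feedback to Gaussian linear measurements is as in [DJWW15]. We also use the smoothed maximum of [Nes05] and the method of mixtures as in [APS11].

### 1.3 Our Contributions

1. We determine the minimax regret in the multi-point bandit setting (Theorems 3.1 and 4.1). The main result is the lower bound for sequential queries, which identifies the regime $\tau=\kappa(d/k)^2$.
2. We show that GDA is minimax optimal among algorithms that query each function in one batch. Its coefficient of $V_T$ is $\kappa^4$, against the optimal $\kappa^2$ for two sequential gradients. No use of optimism, momentum or memory closes this gap.
3. We construct smooth convex-concave functions whose exact oracle behaves like a very noisy one while the saddle point stays at a prescribed location (Lemma 4.2).

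### 1.4 Preliminaries

**Notations:** Norms are Euclidean, $a_+=\max\{a,0\}$, and $\asymp$ denotes equality up to absolute constants. We write $F_t=(\nabla_xf_t,-\nabla_yf_t)$.

**Assumption 1.1 (Strongly-Convex and Strongly-Concave Function).** Each $f_t$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Assumption 1.2 (Lipschitz Gradient).** Each $\nabla f_t$ is $L$-Lipschitz on $\mathbb R^d$. We set $\kappa=L/\mu$.

These assumptions give, for all $z$,

$$\langle F_t(z),z-z_t^*\rangle\ge\mu\|z-z_t^*\|^2,\qquad \|F_t(z)\|\le L\|z-z_t^*\|.\tag{1}$$

**Definition 1.1 (Uncertainty Set).** For $D>0$ and $V_T\ge0$, the set $\mathcal M_T$ consists of the sequences $\{f_t\}_{t=1}^T$ that satisfy Assumptions 1.1–1.2 and

$$\max_t\|z_t^*\|\le D,\qquad\sum_{t<T}\|z_{t+1}^*-z_t^*\|^2\le V_T.$$

**Definition 1.2 (Feedback Models).** The sequence is fixed in advance. In round $t$ the algorithm commits to $z_t$ and then makes $N$ queries to $f_t$ at arbitrary points of $\mathbb R^d$.

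- In B1 and B2, $N=k$ and a query returns the exact value.
- In G1 and G2, a query returns the exact value and gradient. In G1, $N\geq1$ is arbitrary, and in G2, $N=2$.
- In B1 and G1, all queries of a round are chosen before any of them is answered. In B2 and G2, each query may depend on all earlier answers.

Algorithms may be randomized and have unlimited memory and computation.

**Definition 1.3 (Dynamic Saddle-Point Path Regret [RCBM19]).**

$$\mathfrak R_{DSPP}=\sum_{t=1}^T\mathbf E\|z_t-z_t^*\|^2.$$

An exact oracle is a special case of a stochastic one, so our lower bounds also apply to stochastic oracles.

## 2 Algorithms for Nonstationary Saddle-Point Optimization

### 2.1 Gradient Estimator

For $S\subseteq\{1,\dots,d\}$, let $P_S$ be the projection onto the coordinates in $S$. In the bandit setting, $G_t(z,S)$ denotes the estimate of $P_SF_t(z)$ by forward differences of length $\nu$. It uses $|S|+1$ simultaneous values. Each coordinate has error at most $L\nu/2$, so

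$$\|G_t(z,S)-P_SF_t(z)\|\le L\nu\sqrt d/2.\tag{2}$$

In the online setting we take $S=\{1,\dots,d\}$ and $G_t(z,S)=F_t(z)$.

### 2.2 Gradient Descent Ascent and Extragradient Algorithms

Fix a block size $b\le d$ and let $\alpha=b/d$. Both algorithms start at $z_1=0$. In each round they draw fresh, independent, uniformly random sets $S,S'$ of size $b$.

**Algorithm 1 (GDA).**

$$z_{t+1}=z_t-\frac{\mu}{L^2}\,G_t(z_t,S).$$

**Algorithm 2 (EG).**

$$z_{t+1/2}=z_t-\frac1{4L}\,G_t(z_t,S),\qquad z_{t+1}=z_t-\frac{\alpha}{5L}\,G_t(z_{t+1/2},S').$$

**Lemma 2.1.** *Let $z_t^+$ be the update from $z_t$ computed with exact partial derivatives. Then $\|z_{t+1}-z_t^+\|\le\nu\sqrt d$ and*

$$\mathbf E\big[\|z_t^+-z_t^*\|^2\mid z_t\big]\le(1-q)\|z_t-z_t^*\|^2,$$

*where $q=\alpha/\kappa^2$ for Algorithm 1 and $q=\alpha^2/(5\kappa)$ for Algorithm 2.*

**Proof.** The first claim follows from (2) and Assumption 1.2, since all step sizes are at most $1/L$.

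Drop the index $t$ and put $e=z-z^*$. For Algorithm 1, with $\eta=\mu/L^2$, (1) gives

$$\mathbf E\|z^+-z^*\|^2=\|e\|^2-2\alpha\eta\langle F(z),e\rangle+\alpha\eta^2\|F(z)\|^2\le(1-\alpha/\kappa^2)\|e\|^2.$$

For Algorithm 2, let $z'=z-P_SF(z)/(4L)$ and $\eta=\alpha/(5L)$. Then $\|z'-z^*\|\ge\frac34\|e\|$ and $\|F(z')-F(z)\|\le\frac14\|P_SF(z)\|$. Hence

$$\langle F(z'),e\rangle=\langle F(z'),z'-z^*\rangle+\frac{\langle F(z'),P_SF(z)\rangle}{4L}\ge\frac{9\mu}{16}\|e\|^2+\frac{3}{16L}\|P_SF(z)\|^2.$$

Averaging over $S'$ and then over $S$ gives

$$\mathbf E\|z^+-z^*\|^2\le\|e\|^2-2\alpha\eta\Big(\frac{9\mu}{16}\|e\|^2+\frac{3\alpha}{16L}\|F(z)\|^2\Big)+\frac{25}{16}\alpha\eta^2\|F(z)\|^2.$$

The terms in $\|F(z)\|^2$ have nonpositive sum, and $\frac98\alpha\eta\mu\ge\alpha^2/(5\kappa)$. ∎

## 3 Dynamic Regret Upper Bounds for Saddle-Point Optimization

**Theorem 3.1.** *For every sequence in $\mathcal M_T$, the bound*

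$$\mathfrak R_{DSPP}\le\frac{14D^2}{q}+\frac{12V_T}{q^2}$$

*holds, with $q$ as in Lemma 2.1, in each of the following cases.*

*(a) With the zeroth-order oracle, let $k\le d$ and $\nu=D\sqrt{q/(dT)}$.*

- *For $k\ge2$, Algorithm 1 with $b=k-1$ runs in B1 and has $1/q\le2\kappa^2d/k$.*
- *For $k\ge4$, Algorithm 2 with $b=\lfloor k/2\rfloor-1$ runs in B2 and has $1/q\le125\,\kappa(d/k)^2$.*

*(b) With the first-order oracle, let $b=d$.*

- *Algorithm 1 runs in G1 and has $1/q=\kappa^2$.*
- *Algorithm 2 runs in G2 and has $1/q=5\kappa$.*

Neither algorithm needs to know $V_T$. The constant decision $z_t=0$ has regret at most $TD^2$.

**Proof.** The bounds on $1/q$ follow from $k-1\ge k/2$ and $\lfloor k/2\rfloor-1\ge k/5$. In case (b), set $\nu=0$.

Let $\Delta_t=\mathbf E\|z_t-z_t^*\|^2$. Lemma 2.1 and the inequality $\|a+a'\|^2\le(1+\frac q2)\|a\|^2+(1+\frac2q)\|a'\|^2$ give

$$\Delta_{t+1}\le\Big(1-\frac q2\Big)\Delta_t+\frac6q\big(d\nu^2+\|z_{t+1}^*-z_t^*\|^2\big).$$

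Summing yields $\sum_t\Delta_t\le\frac2q\big(D^2+\frac6q(Td\nu^2+V_T)\big)$. Finally, $Td\nu^2\le qD^2$. ∎

**Remark 1.** The first three rows of Table 1 require both nonstationarity and a second player.

- If $f_t$ does not depend on $t$, one full EG step can be spread over two rounds in G1, or over $O(d/k)$ rounds in B1.
- If there is no variable $y$, then $\|F(z)\|^2\le L\langle F(z),z-z^*\rangle$. Algorithm 1 with step $1/L$ then has $q=\alpha/\kappa$.

In either case $\tau$ can be replaced by $\kappa$ with gradients and by $\kappa d/k$ with values.

**Remark 2.** Quadratic games are also easier. Suppose that each $F_t$ is affine, and use the steps $1/(4L\sqrt\alpha)$ and $\sqrt\alpha/(5L)$ in Algorithm 2. Then

$$\mathbf EF(z')=F\big(z-\tfrac{\sqrt\alpha}{4L}F(z)\big),\qquad \mathbf E\|F(z')\|^2\le\tfrac{25}{16}\|F(z)\|^2.$$

The computation in Lemma 2.1 now gives $q=\alpha^{3/2}/(5\kappa)$. A matching lower bound for B2 must therefore use nonquadratic functions.

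## 4 Dynamic Regret Lower Bounds for Saddle-Point Optimization

**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Suppose that*

$$\kappa\ge C_0,\qquad\min\{d_X,d_Y\}\ge C_0\,\kappa^2\ln(dNT).$$

*Then for all $D>0$ and $V_T\ge0$, and for every randomized algorithm, some sequence in $\mathcal M_T$ has*

$$\mathfrak R_{DSPP}\ge c_0\min\{TD^2,\ \tau D^2+\tau^2V_T\},$$

*where $\tau$ is as follows.*

*(a) With the zeroth-order oracle and $2\le k\le d/C_0$, we have $\tau=\kappa^2d/k$ in B1 and $\tau=\kappa\frac dk\min\{\kappa,\frac dk\}$ in B2.*

*(b) With the first-order oracle, we have $\tau=\kappa^2$ in G1 and $\tau=\kappa$ in G2.*

**Remark 3.** Theorem 3.1 matches all four bounds. In B2 one uses the better of the two algorithms. For $k\in\{2,3\}$ the hypotheses force $d/k\ge\kappa$, so Algorithm 1 suffices. The separations between the models persist when $V_T=0$.

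We first outline the argument. The target $x_t^*$ is a slowly shifting combination of about $\kappa$ random directions, which the algorithm must discover in order. The current direction enters the gradient with size about $\kappa^{-1/2}$. We bury it under a fresh random vector of size $\sigma\le1$.

Lemma 4.2 shows that this can be done without moving the saddle point. The disguise holds until a query has correlation about $\kappa^{-1/2}/\sigma$ with the fresh vector. Simultaneous queries have almost no correlation with it, while $k$ sequential values reach correlation about $\sqrt{k/d}$. We may therefore take $\sigma=1$ in the first case and $\sigma^2\asymp\min\{1,d/(\kappa k)\}$ in the second.

By Lemma 4.3, discovering one direction then takes about $\sigma^2\kappa d/k$ rounds. Multiplying by the number of directions gives $\tau$.

Exchanging the players if necessary, we assume $p:=d_X\ge d/2$. Throughout this section,

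$$n=\lfloor\kappa/10^4\rfloor\ge100,\qquad\rho=n^{-1/2},\qquad\varepsilon=\rho^2/1000,\qquad\omega(v)=\sqrt{1+\|v\|^2}.$$

We call a function *normalized* if it satisfies Assumptions 1.1–1.2 with $(\mu,L)=(\varepsilon,10)$. We have not optimized the constants.

### 4.1 A Function that Hides its Saddle Point

Define the smoothed maximum

$$M(a,b)=\max_{0\le\lambda\le1}\{(1-\lambda)a+\lambda b-\lambda^2/2\}.$$

The maximizer is $\lambda=\min\{1,(b-a)_+\}$. In particular, $M(a,b)=a$ when $b\le a$, and $M(a,b)=b-\frac12$ when $b\ge a+1$.

**Lemma 4.1.** *Let $A$ be convex with $\beta$-Lipschitz gradient, let $B$ be affine, and let $B-A$ be $\gamma$-Lipschitz. Then $M(A,B)$ is convex and has $(\beta+\gamma^2)$-Lipschitz gradient.*

**Proof.** The function is a maximum of convex functions, and its gradient is $(1-\lambda)\nabla A+\lambda\nabla B$. The gradients at $z$ and $z'$ differ by

$$(1-\lambda)\big(\nabla A(z)-\nabla A(z')\big)+(\lambda-\lambda')\big(\nabla B-\nabla A(z')\big).$$

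The claim follows because $|\lambda-\lambda'|\le\gamma\|z-z'\|$. ∎

Let

$$f^0(x,y)=\frac\varepsilon2\|x\|^2+\rho\sqrt{\rho^2+(\|x\|-\rho)_+^2}+\varepsilon\,\omega(y)-\frac{1+5\varepsilon}2\|y\|^2.$$

This function contains no hidden parameter.

**Lemma 4.2.** *Let $h,\xi\in\mathbb R^p$ and $\theta\in\mathbb R^{d_Y}$ satisfy*

$$\|h\|\le2,\qquad\|\xi\|\le2,\qquad\|\theta\|=1,\qquad\langle h,\xi\rangle\le-\tfrac32\rho^2.$$

*There is a normalized function $f=f_{h,\xi,\theta}$ with saddle point $(\xi,\theta/(1+5\varepsilon))$ whose value and gradient equal those of $f^0(x,y)+\langle h,x\rangle$ at every point where*

$$|\langle\xi,x\rangle|\le\rho\|x\|,\qquad|\langle h,x\rangle|\le\tfrac\rho2\|x\|,\qquad|\langle\theta,y\rangle|\le\varepsilon\|y\|.\tag{3}$$

**Proof.** Let $K$ be the convex hull of $\xi$ and the ball of radius $\rho$ about the origin. Let $\Pi$ be the projection onto $K$, and put

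$$H(x)=\sqrt{\rho^2+\operatorname{dist}(x,K)^2}.$$

The function $H$ is convex and $1$-Lipschitz. Its gradient is the composition of the nonexpansive map $x\mapsto x-\Pi x$ with $v\mapsto v/\sqrt{\rho^2+\|v\|^2}$, so it is $\rho^{-1}$-Lipschitz. Define

$$A=\langle h,x\rangle+\rho H(x)+\varepsilon\,\omega(y),\qquad B=\langle\theta,y\rangle-\varepsilon\langle\xi,x\rangle,$$

$$f=\frac\varepsilon2\|x\|^2+M(A,B)-\frac{1+5\varepsilon}2\|y\|^2.$$

*Regularity.* The function $A$ is convex with $1$-Lipschitz gradient, and

$$\|\nabla(B-A)\|^2\le(2+\rho+2\varepsilon)^2+(1+\varepsilon)^2\le6.$$

By Lemma 4.1, $f$ is $\varepsilon$-strongly convex in $x$ and $\nabla f$ is $10$-Lipschitz. Now apply Lemma 4.1 in the variable $y$ alone. It shows that $\nabla_yM(A,B)$ is Lipschitz in $y$ with constant $\varepsilon+(1+\varepsilon)^2\le1+4\varepsilon$. Hence $f$ is $\varepsilon$-strongly concave in $y$.

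*Saddle point.* At $(\xi,\theta/(1+5\varepsilon))$ we have $H=\rho$, so

$$B-A\ge(1-5\varepsilon)-4\varepsilon+\tfrac32\rho^2-\rho^2-2\varepsilon>1.$$

Near this point $M(A,B)=B-\frac12$. Thus $\nabla f=(\varepsilon x-\varepsilon\xi,\ \theta-(1+5\varepsilon)y)$, which vanishes at the point.

*Agreement with $f^0+\langle h,x\rangle$.* Assume (3). If $\|x\|\le\rho$, then $\Pi x=x$. Otherwise the first condition gives $\langle x/\|x\|,v\rangle\le\rho$ for all $v\in K$, so $\Pi x=\rho x/\|x\|$.

In both cases $H$ has the same value and gradient at $x$ as $\sqrt{\rho^2+(\|x\|-\rho)_+^2}$. This value is at least $\|x\|/\sqrt2$. Therefore

$$B-A\le\varepsilon\big(\|y\|-\omega(y)\big)+\rho\|x\|\big(\varepsilon+\tfrac12-\tfrac1{\sqrt2}\big)<0.$$

So $M(A,B)=A$ near $(x,y)$, which proves the claim. ∎

**Remark 4.** The lemma allows $\|h\|\asymp1$ although $|\langle h,\xi\rangle|\asymp1/\kappa$. In smooth convex minimization, co-coercivity would force $\|h\|^2=O(1/\kappa)$. Here the large gradient $h$ is switched off as $y$ moves in the direction $\theta$, and queries that satisfy (3) never see this direction.

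### 4.2 Learning One Direction through Noise

**Lemma 4.3.** *Let $u\sim\mathcal N(0,I_p/p)$ be independent of a $\sigma$-field $\mathcal F_0$. For $i=1,\dots,J$, let $\mathcal F_i$ be generated by $\mathcal F_{i-1}$ and the observation*

$$\langle u,e_i\rangle+s\,\zeta_i/\sqrt p.$$

*Here $s>0$, the unit vector $e_i$ is $\mathcal F_{i-1}$-measurable, and $\zeta_i$ is standard normal given $u$ and $\mathcal F_{i-1}$.*

*Then, given $\mathcal F_i$, the vector $u$ is Gaussian with some mean $\hat u_i$ and covariance at most $I_p/p$. Moreover, for every $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,*

$$\max_{i\le J}\|\hat u_i\|^2\le\frac{2J/s^2+4\Lambda}p.$$

**Proof.** Put $U=\sqrt p\,u$ and $Q_i=s^{-2}\sum_{l\le i}e_le_l^\top$. By Bayes' rule, $U$ given $\mathcal F_i$ is Gaussian with covariance $(I+Q_i)^{-1}$. Write its mean as $m_i=\sqrt p\,\hat u_i$.

Let $W_i=I-(I+Q_i)^{-1}$. Then $0\preceq W_i\preceq I$ and $\operatorname{tr}W_i\le\operatorname{tr}Q_i\le J/s^2$. For each $a\in\mathbb R^p$,

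$$\exp\big(\langle a,m_i\rangle-\tfrac12a^\top W_ia\big)=\mathbf E\big[e^{\langle a,U\rangle-\|a\|^2/2}\mid\mathcal F_i\big]$$

is a martingale with mean one. Averaging over $a\sim\mathcal N(0,I)$ gives the nonnegative martingale

$$\det(I+W_i)^{-1/2}\exp\big(\tfrac12m_i^\top(I+W_i)^{-1}m_i\big)\ \ge\ \exp\big(\tfrac14\|m_i\|^2-\tfrac12\operatorname{tr}W_i\big).$$

By the maximal inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. ∎

### 4.3 The Path of Saddle Points

Set $\Lambda=10\ln(dNT)$, and call an event *negligible* if its probability is at most $4e^{-\Lambda}$. We will exclude $O((dNT)^2)$ negligible events. For large $C_0$, their union has probability less than $1/2$.

The dimension hypothesis gives $\varepsilon^2\min\{d_X,d_Y\}\ge8\Lambda$. Standard Gaussian and spherical tail bounds then yield the following fact.

> **(P)** Let $g$ be centered Gaussian in $\mathbb R^p$ with covariance at most $I_p/p$, or uniform on the unit sphere of $\mathbb R^{d_Y}$. If $v$ is independent of $g$, then the event $|\langle g,v\rangle|>\varepsilon\|v\|$ is negligible.

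Let $u_1,\dots,u_{2T+n}$ be independent $\mathcal N(0,I_p/p)$ vectors. We have $\Pr(|\|u_i\|^2-1|>\varepsilon)\le2e^{-p\varepsilon^2/8}$. By polarization, outside negligible events,

$$|\langle u_i,u_{i'}\rangle-\mathbf 1_{i=i'}|\le\varepsilon\qquad\text{for all }i,i'.\tag{4}$$

Let $\ell$ be a positive integer or $1/2$. It will be the number of rounds spent on each direction. We use two versions of the path:

- The *moving* version has $s_t=(t-1)/\ell$ and horizon $T'=T$.
- The *fixed* version has $s_t=0$ and horizon $T'=\min\{T,\lfloor n\ell/4\rfloor\}$.

For $t\le T'$, define

$$j=j(t)=\lfloor(t-1)/\ell\rfloor+1,\qquad w_{t,i}=\big(1-|i-s_t|/n\big)_+,\qquad x_t^*=\rho\sum_iw_{t,i}u_i.$$

Write $x_t^*=c_t+\xi_t$, and let $r_t$ be the part beyond index $j$:

$$c_t=\rho\sum_{i<j}w_{t,i}u_i,\qquad\xi_t=\rho\sum_{i\ge j}w_{t,i}u_i,\qquad r_t=\rho\sum_{i>j}w_{t,i}u_i.$$

We have $\sum_iw_{t,i}^2\le\sum_iw_{t,i}\le n$, so each of these Gaussian vectors has covariance at most $I_p/p$.

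In both versions $0<j-s_t\le n/4+1$. Hence $w_{t,i}$ is nonincreasing for $i\ge j$, and $w_{t,i}\ge\frac12$ for $j\le i\le j+n/4-1$.

**Lemma 4.4.** *If (4) holds, then:*

1. *$\|x_t^*\|^2\le2$, $\|\xi_t\|^2\le2$ and $\|r_t\|^2\ge1/40$.*
2. *$|\langle u_i,\xi_t\rangle-\rho w_{t,i}|\le\rho/1000$ for $i\ge j$.*
3. *$\|x_{t+1}^*-x_t^*\|^2\le6/(n\ell)^2$.*

**Proof.** If $a$ has at most $3n$ nonzero entries, (4) gives

$$\Big|\,\big\|\textstyle\sum_ia_iu_i\big\|^2-\|a\|^2\Big|\le\varepsilon\|a\|_1^2\le0.003\,\|a\|^2.$$

Part 1 follows, since at least $n/5$ indices $i>j$ have $w_{t,i}\ge\frac12$. In part 2, the error is at most $\rho\varepsilon\sum_iw_{t,i}\le\rho/1000$. For part 3, at most $3n$ weights change in one round, each by at most $1/(n\ell)$. ∎

### 4.4 Proof of Theorem 4.1

For each model we choose $\ell$ with $n\ell\asymp\tau$. For both versions of the path, we then prove the following.

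> **Claim.** There are random functions $f_1,\dots,f_{T'}$ and an event $\mathcal E$, both independent of the algorithm's random seed, with these properties. On $\mathcal E$, each $f_t$ is normalized and has saddle point $(x_t^*,y^*)$, where $\|y^*\|\le1$, and (4) holds. For every algorithm, with probability at least $1/2$, the event $\mathcal E$ occurs and $\|x_t-x_t^*\|^2\ge1/50$ for all $t\le T'$.

**Step 1: the Claim implies the theorem.** For $a>0$, replace $f_t(z)$ by $\frac L{10}a^2f_t(z/a)$. Since $L\varepsilon/10\ge\mu$, the new functions satisfy Assumptions 1.1–1.2. Their saddle points are multiplied by $a$. An algorithm for the rescaled functions induces one for the original functions.

By Fubini's theorem, we can fix a realization in $\mathcal E$ for which the conclusion of the Claim has probability at least $1/2$ over the seed. On this fixed sequence, the regret is at least $T'a^2/100$.

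In the fixed version, take $a=D/2$ and repeat $f_{T'}$ after round $T'$. The sequence lies in $\mathcal M_T$, and its regret is at least a constant times $\min\{T,\tau\}D^2$.

If $V_T>0$, also use the moving version, with

$$a^2=\min\{D^2/4,\ V_T(n\ell)^2/(6T)\}.$$

By Lemma 4.4 this sequence lies in $\mathcal M_T$. Its regret is at least a constant times $\min\{TD^2,\tau^2V_T\}$. The larger of the two bounds gives the theorem.

**Step 2: the functions for B1, B2 and G1.** Put $k'=k$ in B1 and B2, and $k'=p$ in G1. Let

$$\sigma^2=\begin{cases}\min\{1,\ p/(100nk)\}&\text{in B2},\\ 1&\text{in B1 and G1},\end{cases}\qquad\ell=\Big\lfloor\frac{\sigma^2np}{2\cdot10^4\,k'}\Big\rfloor.$$

For large $C_0$ we have $k'\le p$, $\ell\ge1$ and $n\ell\asymp\tau$ in all three models.

Draw $g_1,\dots,g_T\sim\mathcal N(0,I_p/p)$ and a uniform unit vector $\theta\in\mathbb R^{d_Y}$, independently of each other and of the $u_i$. Set

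$$h_t=-4\rho\,u_{j(t)}+\sigma g_t,\qquad f_t(x,y)=f_{h_t,\xi_t,\theta}(x-c_t,y).$$

Let $\mathcal E$ be the event that (4) holds and that, for all $t\le T'$,

$$\|g_t\|^2\le1+\varepsilon,\qquad|\langle g_t,\xi_t\rangle|\le\varepsilon\|\xi_t\|.$$

It holds outside negligible events. On $\mathcal E$ we have $\|h_t\|\le2$, and Lemma 4.4 gives

$$\langle h_t,\xi_t\rangle\le-4\rho^2\big(\tfrac12-10^{-3}\big)+2\varepsilon\le-\tfrac32\rho^2.$$

So Lemma 4.2 applies, with $y^*=\theta/(1+5\varepsilon)$.

**Step 3: a simulated run.** Run the algorithm with the same seed, but answer its queries in round $t$ from

$$\tilde f_t(x,y)=f^0(x-c_t,y)+\langle h_t,x-c_t\rangle.$$

We show that, outside negligible events, every query $(x,y)$ of this run satisfies (3) after translation by $c_t$. Write $v=(x-c_t)/\|x-c_t\|$. If $x=c_t$, the first two conditions of (3) are trivial.

*Directions that have not appeared.* The simulated run up to the end of round $t$ depends only on the seed, $u_1,\dots,u_j$ and $g_1,\dots,g_t$. By (P), outside negligible events,

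$$|\langle\theta,y\rangle|\le\varepsilon\|y\|,\qquad|\langle r_t,v\rangle|\le\varepsilon.\tag{5}$$

*Reduction to linear measurements.* Fix $j$ and consider the at most $\ell$ rounds with $j(t)=j$. Let $\mathcal F_0$ be generated by the seed, $u_1,\dots,u_{j-1}$ and the vectors $g_t$ of earlier rounds. It determines $c_t$ in the rounds under consideration and is independent of $u_j$.

In B1 and B2, apply Gram–Schmidt to the vectors $x-c_t$ of round $t$, in the order in which they are queried. When a vector lies in the span already obtained, add a new orthogonal unit vector by a fixed rule. This gives orthonormal vectors $e_{t,1},\dots,e_{t,k}$. The $i$-th answer is determined by the past and the measurements $\langle h_t,e_{t,1}\rangle,\dots,\langle h_t,e_{t,i}\rangle$.

In G1, let $e_{t,1},\dots,e_{t,p}$ be the standard basis. These $p$ measurements determine $h_t$, and hence all answers of the round.

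In each model, $e_{t,i}$ is determined by $\mathcal F_0$ and the earlier measurements, and it is orthogonal to the earlier directions of the same round. So, given $u_j$, $\mathcal F_0$ and the earlier measurements, $\sqrt p\,\langle g_t,e_{t,i}\rangle$ is standard normal.

*The current direction.* After dividing the measurements by $-4\rho$, Lemma 4.3 applies to $u_j$ with $s=\sigma/(4\rho)$ and $J\le k'\ell$. Outside a negligible event, every posterior mean satisfies

$$\|\hat u\|^2\le\frac{32k'\ell}{\sigma^2np}+\frac{4\Lambda}p\le\frac1{625}+\varepsilon^2.$$

Each query is determined by $\mathcal F_0$ and the measurements that precede it. Conditionally on these, apply (P) to $u_j-\hat u$. Outside negligible events,

$$|\langle u_j,v\rangle|\le\tfrac1{25}+2\varepsilon\le\tfrac1{16}.\tag{6}$$

*The fresh noise.* In B1 and G1, the queries of round $t$ are independent of $g_t$, so (P) gives $|\langle g_t,v\rangle|\le\varepsilon$.

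In B2, $v$ lies in the span of $e_{t,1},\dots,e_{t,k}$. The variable $p\sum_i\langle g_t,e_{t,i}\rangle^2$ has the $\chi^2_k$ distribution, so it exceeds $2k+3\Lambda$ with probability at most $e^{-\Lambda}$ [LM00]. Outside that event,

$$\sigma^2\langle g_t,v\rangle^2\le\frac{\sigma^2(2k+3\Lambda)}p\le\frac{\rho^2}{50}+\varepsilon^2.$$

In all three models, therefore,

$$\sigma|\langle g_t,v\rangle|\le\rho/4.\tag{7}$$

Combining (5)–(7) gives $|\langle\xi_t,v\rangle|\le\rho/16+\varepsilon\le\rho$ and $|\langle h_t,v\rangle|\le\rho/2$. So every simulated query satisfies (3). By Lemma 4.2 and induction over the queries, the true run and the simulated run coincide.

**Step 4: the tracking error.** In the simulated run, the vector $v_t=x_t-(x_t^*-r_t)$ is independent of $r_t$. By (P) and Lemma 4.4, outside negligible events,

$$\|x_t-x_t^*\|^2=\|v_t-r_t\|^2\ge\|v_t\|^2-2\varepsilon\|v_t\|+\|r_t\|^2\ge\tfrac1{40}-\varepsilon^2\ge\tfrac1{50}.$$

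This proves the Claim in B1, B2 and G1.

**Step 5: model G2.** Take $\ell=\frac12$, so that $j=2t-1$ and $n\ell\asymp\kappa$. Let $\mathcal E$ be the event (4). In round $t$, put $a_1=2u_j/\sqrt\varepsilon$ and $a_2=u_{j+1}/\sqrt\varepsilon$, and define

$$\psi_t(x)=\tfrac12\|x\|^2-\langle a_1,x\rangle+M\big(\omega(x),\langle a_1-a_2,x\rangle\big)+M\big(\omega(x),\langle a_2-\xi_t,x\rangle\big),$$

$$f_t(x,y)=\varepsilon\,\psi_t(x-c_t)-\tfrac\varepsilon2\|y\|^2.$$

On $\mathcal E$ we have $\varepsilon\|a_1-a_2\|^2\le5.1$ and $\varepsilon\|a_2\|^2\le1.1$. By Lemma 4.1, the Lipschitz constant of $\nabla f_t$ is at most

$$\varepsilon\big[3+(\|a_1-a_2\|+1)^2+(\|a_2-\xi_t\|+1)^2\big]\le10.$$

The same lemma shows that $\psi_t$ is $1$-strongly convex, so $f_t$ is normalized.

Since $\rho/\sqrt\varepsilon>31$ and $w_{t,j}\ge w_{t,j+1}\ge\frac12$, Lemma 4.4 gives

$$\langle a_1-a_2,\xi_t\rangle>15,\qquad\langle a_2-\xi_t,\xi_t\rangle>13,\qquad\omega(\xi_t)<2.$$

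Both smoothed maxima are therefore on their second branch at $\xi_t$. Hence

$$\nabla\psi_t(\xi_t)=\xi_t-a_1+(a_1-a_2)+(a_2-\xi_t)=0,$$

and the saddle point of $f_t$ is $(x_t^*,0)$.

In the simulated run, answer the first query of each round with both smoothed maxima replaced by $\omega$. Answer the second query with only the last smoothed maximum replaced by $\omega$. Then $z_t$ and the first query depend only on the seed and the $u_i$ with $i<j$. The second query depends only on the seed and the $u_i$ with $i\le j$.

Define $v$ as in Step 3. By (P), outside negligible events, both queries satisfy $|\langle u_{j+1},v\rangle|\le\varepsilon$ and $|\langle r_t,v\rangle|\le\varepsilon$. The first query also satisfies $|\langle u_j,v\rangle|\le\varepsilon$. Thus

$$\langle a_2-\xi_t,v\rangle\le\sqrt\varepsilon+2\rho+\varepsilon<1\quad\text{for both queries},$$

$$\langle a_1-a_2,v\rangle\le3\sqrt\varepsilon<1\quad\text{for the first query}.$$

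Since $\omega(x)>\|x\|$, each replaced maximum equals $\omega$ near the corresponding query. The true and simulated runs therefore coincide, and Step 4 applies unchanged. This proves the Claim in G2 and completes the proof. ∎

**Remark 5.** Part (a) also holds if each query returns one directional derivative. In Step 3, include both $x-c_t$ and the $x$-part of the direction in the Gram–Schmidt process, which replaces $k$ by $2k$. The bound therefore covers coordinate methods as well.

## 5 Discussion

We determined the minimax path regret of nonstationary saddle-point optimization in four feedback models. The advantage of extragradient comes from asking a second question about the same function after seeing the first answer. Neither a large batch of simultaneous gradients nor a memory of past rounds can replace this. With $k$ function values per round, the advantage in $\tau$ has order $\max\{1,\kappa k/d\}$.

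Our lower bounds require dimension at least of order $\kappa^2\ln(dNT)$ and, in the bandit setting, at most a small constant fraction of $d$ values per round. We have not determined the rates in low dimension, for larger query budgets, or with constraints. It would also be interesting to know whether the bound $\kappa(d/k)^{3/2}$ of Remark 2 is optimal for quadratic games in the range where it improves on GDA.
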